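\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\tr}{tr}

\title{\bf Prior and posterior truncation error in factor models with $L_{1/2}$ shrinkage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Infinite factor models are used by keeping the first $K$ columns of the loading matrix. For the $L_{1/2}$ shrinkage prior, Liu, Zhou, Fan and Ke bounded the prior probability of a large truncation error by an inverse power of $K$, and showed weak consistency in fixed dimension. We determine every upper quantile of the truncation error up to a factor $1+o(1)$, uniformly in the dimension $p$ and the confidence level. At a fixed tolerance the error probability decays faster than any power of $K$, and the error vanishes exactly when $K$ outgrows a specified power of $\log p$. We then turn to the posterior, given $n$ observations with $r$ pervasive factors. If $p$ exceeds a power of $n$ and is $o(n/\log n)$, the posterior contracts and places the factors in exactly the first $r$ columns. With a fixed number of fitted columns, discarding all the others costs at most $(np)^{-1/2}$ in sup-norm, up to logarithms. A weaker bound holds with infinitely many columns. The upper restriction on $p$ is sharp up to logarithms: if $p\gg n\log n$, there are one-factor models for which not even the last fitted column can be discarded.
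\end{abstract}

\section{Introduction}

A factor model explains the dependence among $p$ variables by a few latent variables, so that the covariance matrix is the sum of a low-rank matrix and a diagonal one. The number of latent variables is rarely known. A common Bayesian response is to allow many columns in the loading matrix, shrink the later ones more heavily, and keep only the leading ones. How much is lost in the last step is a question both about the prior and about the posterior.

For the prior, \citet{BD11} gave a geometric truncation bound for their multiplicative gamma process (MGP). \citet{Du17} examined the sense in which the MGP orders the columns, and \citet{LDD20} introduced the cumulative shrinkage process to obtain a stochastic ordering. Truncation bounds for other constructions appear in \citet{SCD22} and, recently, \citet{TS26}. The work closest to ours is \citet{LZFK26}, who built an increasing shrinkage prior from the $L_{1/2}$ prior of \citet{KF25}. Their Theorem 2.2 bounds the probability of a sup-norm error above $\epsilon$ by $p/\epsilon$ times an inverse power of the truncation level. Their Theorem 2.4 yields weak posterior consistency for fixed $p$.

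For the posterior in growing dimension, \citet{PBPD14} obtained contraction rates with sparse loadings. \citet{GZ15}, \citet{OK22} and \citet{OLK24} also recovered the number of factors, and \citet{BB26} ruled out its underestimation for a Dirichlet process model. These results on the number of factors use priors under which whole columns can be exactly zero. In the other direction, \citet{ML22} showed that independent priors on the loadings can overwhelm the data when $p\gg n$. We know of no published theorem showing that a continuous increasing shrinkage posterior can be truncated at the true number of factors.

We answer both questions for the prior of \citet{LZFK26}, with hyperparameters that do not depend on $n$ or $p$. Theorem~\ref{thm:prior} replaces their truncation bound by matching upper and lower bounds with the exact constant. It also shows that their inequality, very conservative at a fixed tolerance, fails at small tolerances. Theorem~\ref{thm:post} strengthens weak consistency to a contraction rate in growing dimension, recovers the number of factors $r$, and bounds the posterior error of truncating at $K=r$. Theorem~\ref{thm:fail} shows that such a bound cannot extend to $p\gg n\log n$.

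Section 2 describes the model and treats the prior. Section 3 treats the posterior, and Section 4 discusses what remains open. Proofs are in Appendices A and B.

\section{Model and priors}

We first fix notation and then state the result on prior truncation.

\subsection{Latent factor model}

The rows $x_1,\dots,x_n$ of the $n\times p$ data matrix $X$ are independent, with
\[
x_i=B\eta_i+\epsilon_i,\qquad \eta_i\sim\mathcal N(0,I),\qquad \epsilon_i\sim\mathcal N_p(0,\Omega),\qquad \Omega=\operatorname{diag}(\sigma_1^2,\dots,\sigma_p^2).
\]
Thus $x_i\sim\mathcal N_p(0,\Sigma)$ with $\Sigma=BB^\top+\Omega$. The matrix $B$ has $\bar K\le\infty$ columns $b_1,b_2,\dots$, and $\bar K=\infty$ in this section. Let $B_K$ consist of the first $K$ columns, let $\Sigma_K=B_KB_K^\top+\Omega$, and let $d_\infty$ be the entrywise sup-distance. The largest entry of a positive semi-definite matrix lies on its diagonal, so the truncation error is
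\[
D_K:=d_\infty(\Sigma,\Sigma_K)=\max_{j\le p}\sum_{k>K}B_{jk}^2 .
\]

\subsection{Prior specification}

Fix $a,c_1,c_2>0$, and put $c=c_1+c_2$ and $\alpha_k=a+k^{c_1}$. Under the prior $\PP$, the $\lambda_k$ below are independent, and the loadings are independent given $\lambda=(\lambda_k)$:
\begin{equation}\label{eq:prior}
\pi(B_{jk}\mid\lambda_k)=\frac{\lambda_k^2}{4}\exp\big(-\lambda_k|B_{jk}|^{1/2}\big),\qquad \lambda_k\sim\operatorname{Gamma}(\alpha_k,k^{-c_2}).
\end{equation}
The second gamma parameter is a rate. The $\sigma_j^2$ are i.i.d.\ $\operatorname{IG}(a_\sigma,b_\sigma)$, independently of the rest. We measure the size of a column by $N(b)=\sum_j|b_j|^{1/2}$.

\subsection{Properties of the shrinkage prior}

For $a\ge4$ and $c>1/4$, Theorem 2.2 of \citet{LZFK26} asserts that, with $H=480c/(4c-1)$,
\begin{equation}\label{eq:old}
\PP(D_K>\epsilon)\le\frac{2Hp}{\epsilon(K+1)^{4c}}\qquad\text{whenever }\epsilon(K+1)^{4c}>4H/3 .
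\end{equation}
Our first theorem identifies the smallest tolerance that is exceeded with probability at most $\beta$. Define
\[
\epsilon_K(p,\beta)=\frac{120}{4c-1}K^{1-4c}+K^{-4c_2}\left[\min_{0<s\le1}\frac{(p^s/\beta)^{1/\alpha_{K+1}}-1}{s}\right]^4 .
\]

\begin{theorem}\label{thm:prior}
Let $a>0$, $c>1/4$ and $0<\delta<1$. There is $K_0=K_0(a,c_1,c_2,\delta)$ such that, for all $K\ge K_0$, all $p\ge1$ and all $0<\beta\le1/2$,
\[
\PP\{D_K>(1+\delta)\epsilon_K(p,\beta)\}\le\beta<\PP\{D_K>(1-\delta)\epsilon_K(p,\beta)\}.
\]
\end{theorem}

The first term of $\epsilon_K$ is the accumulated effect of many small loadings, and the second comes from a single large one. This division is familiar for heavy-tailed sums, as is the truncation argument that starts the proof \citep{Na79,BMP20}. The additional difficulty here is that all rows share $\lambda$. When $p$ is large, a large error arises from one small $\lambda_k$ and affects many rows at once, so a union bound over rows is not sharp. The minimum over $s$ accounts for this.

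Letting $\beta\to0$ shows that $\Sigma$ is almost surely finite without the condition $a\ge4$. The next corollary compares the theorem with \eqref{eq:old}.

\begin{corollary}\label{cor:prior}
Let $a>0$, $c>1/4$ and $K\to\infty$, with $p$ allowed to depend on $K$.
\begin{enumerate}
\item[(a)] If $\epsilon>0$ is fixed and $\log p=o(K^{c_1})$, then
$\PP(D_K>\epsilon)=\{(1+o(1))\epsilon^{1/4}K^{c_2}\}^{-\alpha_{K+1}}$.
\item[(b)] For fixed $\beta$, $\epsilon_K(p,\beta)\sim\frac{120}{4c-1}K^{1-4c}+K^{-4c}\log^4p$. Hence $D_K\to0$ in probability if and only if $\log p=o(K^c)$.
\item[(c)] For fixed $p$ and all large $K$, inequality \eqref{eq:old} fails at $\epsilon=\frac{60}{4c-1}K^{1-4c}$.
\end{enumerate}
\end{corollary}

\citet{LZFK26} use $c_1=2.3$ and $c_2=0.7$ in their experiments. For these values, the rate $K^{-12}$ in \eqref{eq:old} becomes $\exp\{-(0.7+o(1))K^{2.3}\log K\}$, and the requirement $K\gg p^{1/12}$ becomes $K\gg(\log p)^{1/3}$.

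\section{Properties of the posterior}

Write $\Pi(\cdot\mid X)$ for the posterior. From now on $\bar K$ may be finite, as it is in computation, and all column indices are at most $\bar K$. We assume $c>1/4$ if $\bar K=\infty$.

\subsection{Two properties that hold for every data set}

The likelihood does not change when columns are exchanged or rotated, so the prior alone decides among such arrangements. The first lemma is a posterior counterpart of the ordering in Lemma 2.3 of \citet{LZFK26}. Its proof is a transposition argument of the kind studied by \citet{HPS77}.

\begin{lemma}\label{lem:swap}
For every $X$, $l<k$ and $x>0$, we have $\Pi(\lambda_k>x\mid X)\ge\Pi(\lambda_l>x\mid X)$ and
\[
\Pi(\lambda_k<\lambda_l-x\mid X)\le\exp\{-x(l^{-c_2}-k^{-c_2})\}.
\]
\end{lemma}

The second lemma says that if a unit combination of the first $m$ columns is small, then one of these columns is itself small. \citet{RG16} exploited the preference of a sparsity prior among rotations to search for posterior modes. Here we use it to bound posterior mass.

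\begin{lemma}\label{lem:rot}
For each integer $m\ge2$ there is $C_m=C_m(a,c_1,c_2)$ such that, if $\bar K\ge m$, then for every $X$ and all $\nu,M\ge1$,
\[
\Pi\Big(\min_{\|q\|=1}N(B_mq)\le\nu,\ \ C_m\nu\le N(b_k)\le M\text{ for all }k\le m\ \Big|\ X\Big)\le C_mM^{m^2}e^{-p}.
\]
\end{lemma}

\subsection{Truncation at the true number of factors}

Suppose now that the observations are drawn from $\mathcal N_p(0,\Sigma_*)$ and that $n\to\infty$. We say that an event holds \emph{a posteriori} if its posterior probability tends to one in probability. The order $\preceq$ is the positive semi-definite order. We use two assumptions.
\begin{enumerate}
\item[(A1)] $\Sigma_*=B_*B_*^\top+\Omega_*$, where $B_*$ is $p\times r$ and $r\ge1$ is fixed. For a fixed $A\ge1$, the rows of $B_*$ have norm at most $A$, $B_*^\top B_*\succeq(p/A)I_r$, and $\Omega_*$ is diagonal with entries $\sigma_{*j}^2\in[1/A,A]$.
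\item[(A2)] $c>1$ and $n^\gamma\le p=o(n/\log n)$, for some fixed
\[
\gamma>\gamma_0:=\max\Big\{\frac{1+c_1}{4c},\ \frac1{7-6\omega}\Big\},\qquad \omega=\frac1{\min(c,1+c_1)} .
\]
\end{enumerate}
Assumption (A1) is the usual pervasive factor condition and requires no sparsity. We always have $\gamma_0<1$, and $\gamma_0=0.275$ for $(c_1,c_2)=(2.3,0.7)$.

\begin{theorem}\label{thm:post}
Assume (A1) and (A2). Let $r<\bar K\le\infty$, where $\bar K$ may depend on $n$, and put $K_n=\min\{\bar K,(p\log n)^{1/(1+c_1)}\}$. There is a constant $C$ such that the following hold a posteriori.
\begin{enumerate}
\item[(a)] $(1-t)\Sigma_*\preceq\Sigma\preceq(1+t)\Sigma_*$, where $t=C\sqrt{p\log n/n}$.
\item[(b)] The first $r$ columns are separated from all the others:
\[
\min_{k\le r}\frac{N(b_k)}p\ge\frac1C,\qquad \sup_{k>r}\frac{N(b_k)}p\le\frac{\log^2n}{(np)^{1/8}} .
\]
\item[(c)] The truncation errors satisfy
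\[
D_{r-1}\ge\frac1C,\qquad D_r\le\frac{K_n^4\log^9n}{\sqrt{np}} .
\]
\end{enumerate}
\end{theorem}

Part (a) gives $d_\infty(\Sigma,\Sigma_*)=O(t)$. By part (b), the set of columns with $N(b_k)>p/\log n$ equals $\{1,\dots,r\}$ a posteriori, so the number of factors is recovered by a rule with no unknown constants.

For fixed $\bar K$, the bound on $D_r$ is $o(n^{-1/2})$, below the sampling error of a single covariance. The bound tends to zero throughout (A2) if $\bar K\le p^{1/5}$, and also if $\bar K=\infty$ and $c_1>3$. For $\bar K=\infty$ and $c_1=2.3$, it tends to zero when $p\le n^{0.7}$.

Part (a) follows from a standard prior mass argument. It does not imply (b) or (c), because $\Sigma$ does not determine the columns. A factor can be split among several columns, and a column with one nonzero entry can replace part of $\sigma_j^2$. Lemmas~\ref{lem:swap} and~\ref{lem:rot} exclude the first possibility. To control the second, we remove one variable from the data and then restore it. Leave-one-out arguments have been applied to regression posteriors by \citet{SS26}.

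\subsection{Failure of truncation in higher dimension}

The next theorem shows that, for fixed $\bar K$, the upper limit on $p$ in (A2) can be relaxed by at most logarithmic factors.

\begin{theorem}\label{thm:fail}
Fix the hyperparameters and a finite $\bar K\ge2$. There are $A,\varepsilon>0$ with the following property. Whenever $n\log n=o(p)$, there is a sequence $\Sigma_*$ satisfying (A1) with $r=1$ for which $D_{\bar K-1}>\varepsilon$ a posteriori.
\end{theorem}

As in \citet{ML22}, the cause is the weight of $p$ independent prior terms. Spreading a factor over more columns costs $O(n\log n)$ in log prior mass. It can gain a multiple of $p$, by fitting the empirical distribution of the true loadings better.

\section{Conclusion and discussion}

The prior truncation error under $L_{1/2}$ shrinkage is now known to first order in every dimension and at every level $\beta\le1/2$. Under (A1) and (A2), the posterior also identifies the number of factors and arranges them first, although the prior has no atom at zero.

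The posterior results have two limitations. We have no matching lower bound for $D_r$ in Theorem~\ref{thm:post}, and we do not expect the factor $K_n^4$ to be optimal. Also, dimensions between $n/\log n$ and $n\log n$ are not covered. Theorem~\ref{thm:fail} concerns particular loadings, so it does not conflict with the good results for $p>n$ reported by \citet{LZFK26}. It would be useful to characterize the loadings for which truncation remains valid in that regime.

\appendix

\section{Proofs for Section 2}

In both appendices we write $B_{jk}=\xi_{jk}/\lambda_k^2$ and $G_{jk}=|\xi_{jk}|^{1/2}$. Under the prior the $G_{jk}$ are i.i.d.\ $\operatorname{Gamma}(2,1)$ and independent of $\lambda$, with $\EE G^4=120$ and $\EE e^{G/2}=4$. Put $\mu_k=\alpha_kk^{c_2}\ge k^c$ and $Y_k=\lambda_k/\mu_k\sim\operatorname{Gamma}(\alpha_k,\alpha_k)$. With $h(y)=y-1-\log y$, we have for $0<y,y'\le1$
\begin{equation}\label{eq:chernoff}
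\PP(Y_k\le y)\le e^{-\alpha_kh(y)},\qquad h(yy')\ge h(y)+h(y').
\end{equation}
The first is Chernoff's bound. In the second, the two sides differ by $(1-y)(1-y')$.

\subsection{Proof of Theorem \ref{thm:prior}}

Fix $\rho\in(0,1)$. All $O$ and $o$ terms refer to $K\to\infty$ and are uniform in $p$ and $\beta$. Write $\alpha=\alpha_{K+1}$, $\mu=\mu_{K+1}$, $m_K=120K^{1-4c}/(4c-1)$, $P=\log p$ and $b=\log(1/\beta)$. Let $s$ attain the minimum in $\epsilon_K$; it exists because the function minimized diverges at zero. Put
\[
x_0=sP+b,\qquad y=e^{-x_0/\alpha},\qquad z=\frac{\alpha(1/y-1)}s\ \ge\ \frac{x_0}s\ \ge\ P+b .
\]
Then $\epsilon_K\sim m_K+(z/\mu)^4\asymp(K+z^4)/\mu^4$. In particular, replacing $z$ by $(1+o(1))z+O(1)$ changes this expression by $o(\epsilon_K)$.

As a function of $s$, $z$ has derivative $(P/y-z)/s$. Hence $yz\ge P$, with equality if $s<1$. Since $\alpha h(y)=x_0-syz$, this gives
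\begin{equation}\label{eq:split}
b=\alpha h(y)+(yz-P).
\end{equation}
If $s<1$, then $\log2\le b=\alpha h(y)\le x_0^2/(2\alpha)$, so $x_0\ge\sqrt\alpha$. In all cases, therefore,
\begin{equation}\label{eq:sy}
1/s\le1+z/\sqrt\alpha,\qquad 1/y\le1+z/\alpha .
\end{equation}

\paragraph{Upper bound.}
Let $\ell_k=\log^2k$. Call an entry with $k>K$ \emph{ordinary} if $G_{jk}\le\ell_k$ and $Y_k\ge\rho$. In row $j$, let $S_j$ be the sum of $B_{jk}^2$ over ordinary entries, and let $U_j$ be the sum of $G_{jk}/\lambda_k$ over the other entries with $k>K$. With $U=\max_jU_j$, we have $D_K\le\max_jS_j+U^4$.

We have $S_j\le\sum_{k>K}(\rho\mu_k)^{-4}G_{jk}^4\one\{G_{jk}\le\ell_k\}$. The terms are independent and bounded by $\tau=O(\mu^{-4}\log^8K)$, and their total mean is at most $(1+o(1))\rho^{-4}m_K$. Apply Bernstein's inequality and a union bound over $j$, noting that $\log(2p/\beta)\le2z$. With probability at least $1-\beta/2$,
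\begin{equation}\label{eq:small}
\max_jS_j\le\rho^{-5}m_K+O(\tau z)=\rho^{-5}m_K+o(\epsilon_K).
\end{equation}
The last step uses $K+z^4\ge K^{3/4}z$.

To bound $U$, let $\phi(w)=\alpha\log(1+s\rho^2\mu w/\alpha)$, which is increasing and subadditive. Let $\tilde Y_k=\min(1,Y_k/\rho)$, so that $\lambda_k\ge\rho\tilde Y_k\mu$. The inequality $\log(1+x)\le\tilde Y_kx+h(\tilde Y_k)$ gives $\phi(G_{jk}/\lambda_k)\le s\rho G_{jk}+\alpha h(\tilde Y_k)$. Summing over the entries that are not ordinary, we obtain $\phi(U)\le sV+\sum_{k>K}E_k$, where
\[
V=\rho\max_j\sum_{k>K}G_{jk}\one\{G_{jk}>\ell_k\},\qquad E_k=\{\ell_k+\alpha h(\tilde Y_k)\}\one\{Y_k<\rho\}.
\]
These variables are independent, and
\[
\EE e^V\le p\prod_{k>K}\big(1+\EE[e^{\rho G};G>\ell_k]\big)=(1+o(1))p .
\]
By Jensen's inequality, $\EE e^{sV}\le(1+o(1))p^s$.

By \eqref{eq:chernoff}, $\PP\{Y_k<\rho,\ h(\tilde Y_k)\ge x\}\le e^{-\alpha_k(h(\rho)+x)}$ for $x\ge0$. For large $K$, it follows that $\PP(E_{K+1}>x)\le e^{-x}$ for all real $x$. For $k\ge K+2$, integrating the same tail bound gives
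\[
\EE e^{E_k}\le1+\frac{\alpha_k}{\alpha_k-\alpha}\,e^{\ell_k-\alpha_kh(\rho)} .
\]
The fraction is $O(k)$, so the product of these expectations is $1+o(1)$. Conditioning on all variables except $E_{K+1}$, we get $\PP\{\phi(U)>x\}\le2p^se^{-x}$. Take $x=x_0+\log4$. By \eqref{eq:sy}, with probability at least $1-\beta/2$,
\[
\rho^2\mu U\le4^{1/\alpha}z+\alpha(4^{1/\alpha}-1)/s\le(1+o(1))z+2 .
\]
Together with \eqref{eq:small}, this gives $D_K\le(\rho^{-8}+o(1))\epsilon_K$ with probability at least $1-\beta$.

\paragraph{Lower bound.}
Put $\beta_1=e^{-\alpha h(y)}$ and $\beta_2=e^{P-yz}$. Both are at most one, and $\beta_1\beta_2=\beta$ by \eqref{eq:split}. We use three independent events.

The first is $Y_{K+1}\le y/\rho^2$. If $y\ge\rho$, its probability tends to one. Otherwise put $y'=y/\rho<1$ and $Y=Y_{K+1}$. Rescaling the gamma density and using \eqref{eq:chernoff} and the central limit theorem,
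\[
\PP(Y\le y'/\rho)=(y')^\alpha\,\EE[e^{\alpha(1-y')Y};Y\le1/\rho]\ge e^{-\alpha h(y')}\PP(1\le Y\le1/\rho)\ge\tfrac13\beta_1e^{\alpha h(\rho)} .
\]
In both cases the probability is at least $0.9\min(1,4\beta_1)$ for large $K$.

The second event is $\max_jG_{j,K+1}\ge yz-3$. Since $\PP(G\ge x)\ge e^{-x}$ for $x\ge0$, its probability is at least $1-\exp(-e^3\beta_2)\ge0.9\min(1,4\beta_2)$.

The third event is that $\sum_{k\ge K+2}B_{jk}^2\ge\rho m_K$ in the row $j$ attaining this maximum. It is independent of column $K+1$ and has the same probability as in a fixed row. That probability tends to one. Indeed, $\sup_{k>K}|Y_k-1|\to0$ in probability by Chernoff's bound, and $\sum_{k\ge K+2}\mu_k^{-4}G_{1k}^4$ has mean $(1+o(1))m_K$ and variance $O(K^{1-8c})=o(m_K^2)$.

All three events occur with probability at least $0.9^3\min(1,4\beta)>\beta$. When they do, \eqref{eq:sy} gives
\[
D_K\ge\rho m_K+\rho^8\mu^{-4}(z-3/y)_+^4\ge(\rho^8-o(1))\epsilon_K .
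\]
Choosing $\rho$ close to one proves both bounds. \qed

\subsection{Proof of Corollary \ref{cor:prior}}

(a) Take $\beta=(wK^{c_2})^{-\alpha}$ with $w>0$ fixed. The minimum in $\epsilon_K$ lies between $wK^{c_2}-1$ and $p^{1/\alpha}wK^{c_2}$, so $\epsilon_K\to w^4$. Apply the theorem with $w$ on either side of $\epsilon^{1/4}$.

(b) We have $z\ge P$. The trial value $s=\min(1,\sqrt\alpha/P)$ gives $z\le(1+o(1))P+O(1)$. Since $\mu\sim K^c$, the formula follows. Applying the theorem for each fixed $\beta$ gives the equivalence.

(c) The side condition in \eqref{eq:old} holds for large $K$, and the right side is $O(1/K)$. The left side exceeds $1/2$, by the theorem with $\beta=\delta=1/2$. \qed

\section{Proofs for Section 3}

\subsection{Proof of Lemma \ref{lem:swap}}

Exchange $(\lambda_l,b_l)$ and $(\lambda_k,b_k)$. The likelihood and the conditional prior of $B$ given $\lambda$ are unchanged. The prior density of $(\lambda_l,\lambda_k)$ is multiplied by
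\[
(\lambda_l/\lambda_k)^{\alpha_k-\alpha_l}\exp\{(\lambda_l-\lambda_k)(l^{-c_2}-k^{-c_2})\}.
\]
On $\{\lambda_k\le x<\lambda_l\}$ this factor is at least one. So that event has no more posterior mass than its image $\{\lambda_l\le x<\lambda_k\}$, which is the first claim. On $\{\lambda_k<\lambda_l-x\}$ the factor is at least $\exp\{x(l^{-c_2}-k^{-c_2})\}$, and the image has mass at most one. \qed

\subsection{Proof of Lemma \ref{lem:rot}}

After integrating out $\lambda$, the posterior of $(B,\Omega)$ has density
\[
g(B_m)=\prod_{k\le m}\{N(b_k)+k^{-c_2}\}^{-2p-\alpha_k}
\]
with respect to a measure that is invariant under $B_m\mapsto B_mQ$ for orthogonal $Q$. The Haar average $\bar g(B_m)=\int g(B_mQ)\,dQ$ therefore also integrates to one, and $\Pi(g\le\varepsilon\bar g\mid X)\le\varepsilon$ for every $\varepsilon>0$. It suffices to bound $g/\bar g$ on the event in the lemma.

Order the columns so that $N(b_{k_1})\ge\dots\ge N(b_{k_m})$. We build an orthogonal matrix $Q$. Its column $k_m$ is a unit vector $q$ with $N(B_mq)\le\nu$. For $i=m-1,\dots,1$, its column $k_i$ is a unit vector in $\operatorname{span}(e_{k_i},\dots,e_{k_m})$ orthogonal to the $m-i$ columns already chosen. The function $N$ is subadditive, and $N(wb)=|w|^{1/2}N(b)$. Hence column $k_i$ of $B_mQ$ has size at most $mN(b_{k_i})$.

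If an orthogonal $Q'$ is entrywise within $(mM)^{-2}$ of $Q$, the column sizes of $B_mQ'$ and $B_mQ$ differ by at most one. Passing from $B_m$ to $B_mQ'$ thus divides $N(b_k)+k^{-c_2}$ by at least $C_m/3$ for $k=k_m$, and multiplies it by at most $m+2$ for the other $k$. For large $C_m$,
\[
g(B_mQ')/g(B_m)\ge(C_m/3)^{2p}(m+2)^{-m(2p+\alpha_m)}\ge e^p .
\]
The orthogonal group has dimension $m(m-1)/2$, so these $Q'$ have Haar measure at least $M^{-m^2}/C_m$ once $C_m$ is large. Hence $g\le C_mM^{m^2}e^{-p}\bar g$ on the event. \qed

\subsection{Proof of Theorem \ref{thm:post}}

We use the following variant of the usual evidence bound \citep{GGV00}.

\begin{lemma}\label{lem:ev}
Let $\nu$ be a prior on positive densities $f_\theta$, and let the data have positive density $q$. Suppose that $\nu(W)\ge e^{-x}$ and that $\int q^2/f_\theta\le e^x$ for all $\theta\in W$. If an event $F$, involving the parameter and the data, has probability $\pi_F$ under the joint Bayesian model, then $\EE_q\,\nu(F\mid\text{data})\le e^x\pi_F^{1/2}$.
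\end{lemma}

\begin{proof}
Let $Z=\int(f_\theta/q)\,d\nu$ and $Z_F=\int\one_F(f_\theta/q)\,d\nu$. Then $\EE_qZ_F=\pi_F$. Jensen's inequality on $W$ gives $\EE_qZ^{-1}\le e^{2x}$. Now use $Z_F/Z\le(Z_F/Z)^{1/2}$ and the Cauchy--Schwarz inequality.
\end{proof}

For $q=\mathcal N(m_0,S_0)$ and $f=\mathcal N(m_1,S_1)$, put $E=S_0^{-1/2}S_1S_0^{-1/2}-I$. If its operator norm is at most $1/4$, Gaussian integration gives
\begin{equation}\label{eq:chi}
\int q^2/f\le\exp\{\|E\|_F^2+2\|S_0^{-1/2}(m_1-m_0)\|^2\}.
\end{equation}

Below, $n$ is large, and $C$ denotes constants depending only on $r$, $A$, $\gamma$ and the hyperparameters. With $t$ as in part (a), put
\[
R=\sum_{k>r}b_kb_k^\top,\quad k_n=(p\log n)^{1/(1+c_1)},\quad L=(p/t)^{1/4},\quad \kappa=\frac{c_1+\max(1,c_2)}{8c-2}.
\]
Assumption (A2) implies
\begin{equation}\label{eq:rates}
k_n^{4c}\ge n\log^8n,\qquad (p\log n)^\omega\le pt^{1/3},\qquad (np)^\kappa\le p .
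\end{equation}
The first two correspond to the two terms in $\gamma_0$. The third holds because $\kappa/(1-\kappa)\le\gamma_0$: this ratio is $(1+c_1)/(8c-3-c_1)\le(1+c_1)/(4c)$ if $c_2\le1$, and $1/(7-2/c)\le1/(7-6\omega)$ otherwise. Also $p^{1/4}\le L\le\min(p,n^{1/4})$.

\paragraph{Step 1: contraction.}
Let $W$ be the event that $B_r-B_*$ and $\Omega-\Omega_*$ have all entries at most $n^{-2}$ in absolute value, and that $\tr R\le\sqrt{p/n}$. On $W$ we have $\|\Sigma-\Sigma_*\|_F\le C\sqrt{p/n}$, so \eqref{eq:chi} for the whole sample is at most $e^{Cp}$. Restricting to $\lambda_1,\dots,\lambda_r\in[1,2]$ shows that the entrywise conditions have prior probability at least $e^{-Cp\log n}$.

The trace condition is independent of them. Let $\Lambda=C'(np)^{c/(8c-2)}$, and require $\lambda_k\ge\max(\Lambda,\mu_k/2)$ for all $k>r$. For large $C'$,
\[
\EE(\tr R\mid\lambda)\le Cp\Lambda^{-4+1/c}\le\tfrac12\sqrt{p/n},
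\]
so the trace condition has conditional probability at least $1/2$. As $\alpha_k\ge1$, we have $\PP(\lambda_k\ge\Lambda)\ge\exp(-\Lambda k^{-c_2})$. Use this when $\mu_k\le2\Lambda$, and \eqref{eq:chernoff} otherwise. The negative log probability of the requirement on $\lambda$ is then at most
\[
C+\Lambda\sum_{k\le(2\Lambda)^{1/c}}k^{-c_2}\le C(np)^\kappa\log n\le Cp\log n .
\]
Lemma~\ref{lem:ev} now yields a constant $C_0$ with the following property.
\begin{quote}
($\star$) An event that fails with probability at most $e^{-C_0p\log n}$ under the joint Bayesian model holds a posteriori.
\end{quote}

Let $\hat\Sigma=X^\top X/n$. Under any covariance $\Sigma$, the relation $(1-t/3)\Sigma\preceq\hat\Sigma\preceq(1+t/3)\Sigma$ fails with probability at most $2e^{-nt^2/C}$ when $C\sqrt{p/n}\le t\le1$ \citep[Theorem II.13]{DS01}. Take the constant in $t$ large. The relation then holds a posteriori by ($\star$), and it holds for $\Sigma_*$ with probability tending to one. Hence, a posteriori,
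\begin{equation}\label{eq:contr}
(1-t)\Sigma_*\preceq\Sigma\preceq(1+t)\Sigma_* .
\end{equation}
This is part (a). It implies that all row norms of $B$ and all $\sigma_j^2$ are at most $C$.

\paragraph{Step 2: properties inherited from the prior.}
In this proof let $\ell_k=\log^2n+4\log k$, and call row $j$ \emph{regular} if $G_{jk}\le\ell_k$ for all $k$. By ($\star$), the following hold a posteriori:
\begin{enumerate}
\item[(i)] $\sum_k\alpha_k\one\{Y_k<1/2\}\le Cp\log n$;
\item[(ii)] $\sum_jG_{jk}\le C(p\log n+\log k)$ for all $k$;
\item[(iii)] at most $p/\sqrt{\log n}$ rows are not regular.
\end{enumerate}
For (i), $h(1/2)>1/6$, so the moment generating function of the sum at $1/12$ is at most $\prod_k(1+e^{-\alpha_k/12})<\infty$. For (ii), use $\EE e^{G/2}=4$ and a union bound. For (iii), rows fail to be regular independently, each with probability at most $7e^{-(\log^2n)/2}$, and there are at most $2^p$ sets of rows.

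Let $\cK=\{k:k\le k_n\text{ or }Y_k<1/2\}$. For $k\notin\cK$ we have $\lambda_k\ge k^c/2\ge L$. Any $m$ distinct indices have $\sum\alpha_k\ge m^{1+c_1}/(1+c_1)$. So (i) and \eqref{eq:rates} give
\begin{equation}\label{eq:K}
|\cK|\le CK_n,\qquad \max\cK\le n^{1/c_1},\qquad \sum_{k\notin\cK}(\ell_k/\lambda_k)^4\le CK_n/n .
\end{equation}
The last sum is empty unless $K_n=k_n$, and in that case it is at most $Ck_n^{1-4c}\log^8n$.

\paragraph{Step 3: all columns after the $r$th are strongly shrunk.}
Let $\Delta$ be diagonal with entries $d_j=(\sigma_{*j}^2-\sigma_j^2)_++At$. By \eqref{eq:contr},
\begin{equation}\label{eq:two}
BB^\top\preceq2B_*B_*^\top+\Delta,\qquad \Omega_*-\Omega\preceq BB^\top+AtI .
\end{equation}
Let $f(x)=\min(x,A)^{1/3}$, which is concave on $[0,\infty)$. The second relation and Weyl's monotonicity theorem give the first inequality in
\[
\sum_jd_j^{1/3}\le Cpt^{1/3}+\tr f(BB^\top)\le Cpt^{1/3}+\sum_kf(\|b_k\|^2).
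\]
For the second, apply Jensen's inequality to the diagonal entries of $f(B_K^\top B_K)$ and let $K\to\bar K$. For $k\notin\cK$, (ii) gives
\[
\|b_k\|^{1/2}\le N(b_k)\le C(p\log n+\log k)k^{-c}.
\]
Use this for $k\notin\cK$ with $k>(p\log n)^{1/c}$, and $f\le A^{1/3}$ for the other $k$. Since $4c/3>1$, we get $\sum_kf(\|b_k\|^2)\le C(p\log n)^\omega$. By \eqref{eq:rates}, $\sum_jd_j^{1/3}\le Cpt^{1/3}$.

Choose a unit vector $q\in\mathbb R^{r+1}$ such that $x=B_{r+1}q$ satisfies the $r$ equations $B_*^\top\Delta^{-1}x=0$. We have $xx^\top\preceq BB^\top$. Evaluating the first relation in \eqref{eq:two} at $\Delta^{-1}x$ therefore gives $x^\top\Delta^{-1}x\le1$. By H\"older's inequality,
\[
N(x)\le\Big(\sum_jx_j^2/d_j\Big)^{1/4}\Big(\sum_jd_j^{1/3}\Big)^{3/4}\le Cp/L .
\]
Every column has $N(b_k)\le Cp$. So Lemma~\ref{lem:rot} shows that $\min_{l\le r+1}N(b_l)\le Cp/L$ a posteriori.

Given $B$ and $X$, the variable $\lambda_l\{N(b_l)+l^{-c_2}\}$ is $\operatorname{Gamma}(2p+\alpha_l,1)$. It exceeds $p$ for all $l\le r+1$ with probability tending to one. Hence $\min_{l\le r+1}\lambda_l\ge1/C$ and $\max_{l\le r+1}\lambda_l\ge2L/C$ a posteriori. Apply Lemma~\ref{lem:swap} with $x=L/C$ to all pairs with $l\le r+1$ and $l<k\le n^{1/c_1}$. The total failure probability tends to zero because $L\ge n^{\gamma/4}$. Larger indices lie outside $\cK$. Thus, a posteriori,
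\begin{equation}\label{eq:lam}
\min_{k\le r}\lambda_k\ge1/C,\qquad \inf_{k>r}\lambda_k\ge L/C .
\end{equation}
By (ii), $N(b_k)/p\le C(\log n)/L$ for all $k>r$; for $k\notin\cK$ we use $\lambda_k\ge k^c/2$ here. This proves the second half of (b). From \eqref{eq:K} and \eqref{eq:lam} we also obtain
\begin{equation}\label{eq:delta}
\sum_{k>r}(\ell_k/\lambda_k)^4\le\delta_n:=CK_nL^{-4}\log^8n=o(t).
\end{equation}

\paragraph{Step 4: the regular rows.}
Fix $j$. Let $\theta_{-j}$ consist of $\lambda$ and the loadings and variances of all rows other than $j$. Let $\cE_j$ be the event that \eqref{eq:K} and \eqref{eq:lam} hold, and that \eqref{eq:contr} and (iii) hold with variable $j$ deleted. It depends only on $\theta_{-j}$. We have shown that $\bigcap_j\cE_j$ holds a posteriori.

Work on $\cE_j$, and let $\cS$ be the set of regular rows other than $j$. In this step all matrices are restricted to the variables in $\cS$. By \eqref{eq:delta}, the entries of $R$ are at most $\delta_n$ in absolute value. Only $o(p)$ rows have been removed, so $V=B_*(B_*^\top B_*)^{-1}$ has entries $O(1/p)$, and $V^\top B_*=I_r$. The square matrix $T=V^\top B_r$ satisfies
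\[
TT^\top=V^\top(\Sigma-\Omega-R)V=I_r+O(t+1/p+\delta_n).
\]
Its singular values therefore tend to one. For $k\le r$, it follows that
\[
1/2\le\|V^\top b_k\|\le Cp^{-1}\sum_l|B_{lk}|\le CN(b_k)/p .
\]
This completes (b). It also gives $D_{r-1}\ge(N(b_r)/p)^4\ge1/C$.

We next bound $d=\max_{l\in\cS}|\sigma_l^2-\sigma_{*l}^2|$. For $l\in\cS$, put
\[
u=e_l-VB_*^\top e_l,\qquad u'=e_l-V(T^\top)^{-1}B_r^\top e_l .
\]
Then $B_*^\top u=0$ and $B_r^\top u'=0$, so \eqref{eq:contr} gives
\[
u^\top(R+\Omega-\Omega_*)u\le At\|u\|^2,\qquad u'^\top(R+\Omega-\Omega_*)u'\ge-At\|u'\|^2 .
\]
Both vectors differ from $e_l$ by $O(1/p)$ in each entry. Hence both quadratic forms equal $\sigma_l^2-\sigma_{*l}^2+O(\delta_n+d/p)$. Maximizing over $l$ gives $d\le C(t+d/p)$, and so
\begin{equation}\label{eq:var}
\max_{l\in\cS}|\sigma_l^2-\sigma_{*l}^2|\le Ct .
\end{equation}

\paragraph{Step 5: restoring variable $j$.}
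Let $X_{-j}$ be the data without variable $j$. Let $\nu_j$ be the posterior given $X_{-j}$, conditioned on $\cE_j$. Under $\nu_j$ and given $\theta_{-j}$, the row $z=B_{j\cdot}^\top$ and the variance $\sigma_j^2$ have their prior distribution given $\lambda$. Updating $\nu_j$ with the conditional likelihood of $X_{\cdot j}$ given $X_{-j}$ yields $\Pi(\cdot\mid X,\cE_j)$. We apply Lemma~\ref{lem:ev} to this update, conditionally on $X_{-j}$.

In this step $B$, $\Omega$, $\Sigma$ and their true values have variable $j$ deleted. We assume $X_{-j}^\top X_{-j}\preceq2n\Sigma_*$, which holds for all $j$ simultaneously with probability tending to one. Let $v=VB_{*,j\cdot}^\top$, where $B_{*,j\cdot}$ is the deleted true row, and extend $v$ by zero outside $\cS$. Its entries are $O(1/p)$, and $B_*^\top v=B_{*,j\cdot}^\top$. We imitate the true row by the same combination of fitted rows, $\bar z=B^\top v$. Since the rows in $\cS$ are regular, $|\bar z_k|\le C(\ell_k/\lambda_k)^2$ for all $k$.

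For $k\in\cK$, the event $|z_k-\bar z_k|\le\min(n^{-1/2},\lambda_k^{-2})$ has conditional probability at least
\[
\tfrac12\min(\lambda_k^2n^{-1/2},1)\,e^{-C\ell_k-1}\ge e^{-C\log^2n},
\]
by \eqref{eq:prior}, \eqref{eq:K} and \eqref{eq:lam}. By \eqref{eq:K} and Markov's inequality, $\sum_{k\notin\cK}(z_k-\bar z_k)^2\le CK_n/n$ with conditional probability at least $1/2$. So the event
\begin{equation}\label{eq:ball}
\|z-\bar z\|^2\le CK_n/n
\end{equation}
has conditional probability at least $\exp(-CK_n\log^2n)$.

The regression of variable $j$ on the others has coefficient $\beta=\Sigma^{-1}Bz$ under the model. This coefficient and its true value can be written as
\[
\beta=v-\Sigma^{-1}\Omega v+\Sigma^{-1}B(z-\bar z),\qquad \beta_*=v-\Sigma_*^{-1}\Omega_*v .
\]
By \eqref{eq:contr} and $\Sigma_*\succeq I/A$, the matrices $\Sigma_*^{1/2}\Sigma^{-1}$ and $\Sigma_*^{1/2}\Sigma^{-1}B$ have operator norm at most $C$, and $\Sigma_*^{1/2}(\Sigma^{-1}-\Sigma_*^{-1})$ has operator norm at most $Ct$. By \eqref{eq:var}, $\|(\Omega-\Omega_*)v\|\le Ct\|v\|$. On \eqref{eq:ball}, therefore,
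\[
\|X_{-j}(\beta-\beta_*)\|^2\le2n\|\Sigma_*^{1/2}(\beta-\beta_*)\|^2\le C(nt^2/p+K_n)\le C(\log n+K_n).
\]

The residual variance under the model is $\sigma_j^2+s(z)$, where $s(z)$ is the conditional variance of $z^\top\eta_i$ given the other variables. Using $v$ as a linear predictor shows that $s(z)\le\|z-\bar z\|^2+v^\top\Omega v=o(1)$ on \eqref{eq:ball}. The true residual variance lies in $[1/A,A+A^2]$. Hence the two differ by at most $1/n$ on a set of $\sigma_j^2$ of prior probability at least $1/(Cn)$. By \eqref{eq:chi}, Lemma~\ref{lem:ev} applies to $\nu_j$ with $x=CK_n\log^2n$.

It remains to bound the tail of row $j$ under $\nu_j$. Let $Z_j=\sum_k(G_{jk}-\ell_k)_+$. The $G_{jk}$ in this row have their prior law, so
\[
\EE_{\nu_j}e^{Z_j/2}\le\prod_k(1+4e^{-\ell_k/2})\le2 .
\]
For large $C'$, Lemma~\ref{lem:ev} shows that $\Pi(Z_j>C'K_n\log^2n\mid X,\cE_j)$ has conditional expectation at most $n^{-2}$. Summing over $j\le p\le n$, we find that $\max_jZ_j\le C'K_n\log^2n$ a posteriori. Minkowski's inequality, \eqref{eq:lam} and \eqref{eq:delta} now give
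\[
D_r^{1/4}=\max_j\Big\{\sum_{k>r}(G_{jk}/\lambda_k)^4\Big\}^{1/4}\le\delta_n^{1/4}+\frac CL\max_jZ_j\le\frac{CK_n\log^2n}L .
\]
Since $L^{-4}=C\sqrt{\log n/(np)}$, part (c) follows. \qed

\subsection{Proof of Theorem \ref{thm:fail}}

Write $m=\bar K$, and keep the latent factors in the model. In this proof $\eta^{(k)}\in\mathbb R^n$ denotes the scores of factor $k$, and $w_k=\eta^{(k)}/\lambda_k^2$. Given the parameters, the columns of $X$ are independent, with
\[
X_{\cdot j}\sim\mathcal N_n\Big(\sum_{k\le m}\xi_{jk}w_k,\ \sigma_j^2I\Big).
\]

\paragraph{Step 1: the last factor has bounded scores.}
Given $X$, $\xi$, $\Omega$ and $w$, the density of $\lambda_m$ is proportional to
\[
\lambda^{\alpha_m+2n-1}\exp(-\lambda m^{-c_2}-\lambda^4\|w_m\|^2/2).
\]
So the density of $\|\eta^{(m)}\|^2=\lambda_m^4\|w_m\|^2$ is a decreasing function times the $\chi^2_{n+\alpha_m/2}$ density. It follows that $\Pi(\|\eta^{(m)}\|^2>2n\mid X)\to0$ uniformly in $X$. It suffices to show that $F=\{D_{m-1}\le\varepsilon,\ \|\eta^{(m)}\|^2\le2n\}$ has vanishing posterior probability.

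\paragraph{Step 2: $m-1$ columns cannot imitate $m$.}
Let $\varphi$ be the characteristic function of $\xi_{11}$, and let $\|\cdot\|_1$ be the norm of $L^1[0,1]$. We claim that
\[
8\delta:=\inf_{g\in\mathbb R^{m-1}}\Big\|\varphi^m-\prod_{k<m}\varphi(g_k\,\cdot)\Big\|_1>0 .
\]
As $\|g\|\to\infty$, the norm tends to $\|\varphi^m\|_1>0$ by the Riemann--Lebesgue lemma. A zero infimum would therefore be attained. The second and fourth cumulants of $\xi_{11}$ are $120$ and $9!-3\cdot120^2$, both nonzero. So we would have $\sum g_k^2=\sum g_k^4=m$, contradicting $(\sum g_k^2)^2\le(m-1)\sum g_k^4$.

Put $\varepsilon=\delta^2$ and $\zeta=\delta^2/32$. For $y\in\mathbb R^p$, let $\hat\varphi_y(u)=p^{-1}\sum_j\cos(uy_j)$. If the $y_j$ are i.i.d., then $\|\hat\varphi_y-\EE\hat\varphi_y\|_1$ has mean at most $p^{-1/2}$. By the bounded differences inequality, for large $p$,
\begin{equation}\label{eq:mcd}
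\Pr(\|\hat\varphi_y-\EE\hat\varphi_y\|_1>\delta)\le e^{-4\zeta p}.
\end{equation}

\paragraph{Step 3: a random truth and a test.}
Choose $A$ so large that the set $\mathcal B=\{\sum_k|\xi_{jk}|\le A,\ 1/A\le\sigma_j^2\le A\}$ has prior probability at least $e^{-\zeta}$ for one row. Draw $(\xi^*_{j1},\dots,\xi^*_{jm},\sigma_{*j}^2)$ independently over $j$ from the prior conditioned on $\mathcal B$. Let $B_*$ be the single column with entries $\sum_k\xi^*_{jk}$. For large $A$, the law of large numbers shows that (A1) holds with probability tending to one.

Condition on the true scores $\eta_*\in\mathbb R^n$. We may assume $n/2\le\|\eta_*\|^2\le2n$, and the bounds below are uniform over such $\eta_*$. Let $Q$ be the law of $X$ given $\eta_*$, with the random truth integrated out. Define
\[
y=X^\top\eta_*/\|\eta_*\|^2,\qquad \mathcal D=\{\|\hat\varphi_y-\varphi^m\|_1\le2\delta\}.
\]
Under $Q$ the $y_j$ are i.i.d., and $\|\EE\hat\varphi_y-\varphi^m\|_1\le2\zeta+o(1)$. Hence $Q(\mathcal D)\to1$.

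Under the joint Bayesian model, condition on $w$. Put $g_k=w_k^\top\eta_*/\|\eta_*\|^2$ and $y'_j=y_j-g_m\xi_{jm}$. The $y'_j$ are i.i.d., and $\EE\hat\varphi_{y'}=\prod_{k<m}\varphi(g_k\,\cdot)+o(1)$ on $[0,1]$, uniformly in $w$. By \eqref{eq:mcd}, $\|\hat\varphi_{y'}-\varphi^m\|_1\ge6\delta$ except with probability $e^{-4\zeta p}$. On $F$,
\[
|y_j-y_j'|\le|B_{jm}|\,\|\eta^{(m)}\|/\|\eta_*\|\le2\delta\quad\text{for all }j .
\]
Consequently $F\cap\mathcal D$ has probability at most $e^{-4\zeta p}$ under the joint Bayesian model.

\paragraph{Step 4: the marginal likelihood.}
Let $W$ be the event that every row lies in $\mathcal B$ and that $\|w_k-\eta_*\|\le1/n$ for all $k\le m$. Restricting to $\lambda_k\in[1,2]$ and bounding the Gaussian density of $\eta^{(k)}$ from below gives
\[
\PP(W)\ge e^{-\zeta p-Cn\log n}\ge e^{-2\zeta p}.
\]
Let $Q'$ be the prior predictive law given $W$. Couple the row parameters under $Q$ and $Q'$ to be equal. Convexity of the Kullback--Leibler divergence gives $\operatorname{KL}(Q\|Q')\le A^3p/n^2$. Since $\EE_Q(\log dQ/dQ')_+\le\operatorname{KL}(Q\|Q')+1$, Markov's inequality shows that $dQ'/dQ\ge e^{-\zeta p}$ with $Q$-probability tending to one. On that event, the marginal likelihood is at least $e^{-3\zeta p}$ times the density of $Q$. By Step 3,
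\[
\EE_Q\,\Pi(F\mid X)\le o(1)+e^{3\zeta p}e^{-4\zeta p}\to0 .
\]
Average over $\eta_*$ and use Step 1. The expected posterior probability of $\{D_{m-1}\le\varepsilon\}$, averaged over the random truth, tends to zero. Since (A1) holds with probability tending to one, some deterministic sequence satisfying (A1) has the same property. \qed

\end{document}
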